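# Variable Length Markov Chains with Many Exogenous Covariates: The Cost of a Second Lag

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the beta-context model, the transition probabilities of a variable length Markov chain are logistic functions of several lags of $d$ exogenous covariates. The existing consistency theory keeps $d$ fixed. In this paper we determine how fast $d$ may grow with the sample size $n$. We consider binary chains with i.i.d. centered sub-Gaussian covariates of unknown law and assume no sparsity. Consistency is required uniformly over every class with fixed bounds on the order, the coefficients, the covariate tails and covariance eigenvalues, and the separation between structures. With one lag, the context tree can be recovered if and only if $d=o(n^2)$. With two or more lags, it can be recovered if and only if $d\le n^{1+o(1)}$. For the lower bound we construct, for each $\varepsilon>0$, two models with different trees that cannot be distinguished when $d\ge n^{1+\varepsilon}$. The covariates are standard normal in the first. In the second they have identity covariance and a density within any prescribed relative error of the standard normal one. If the covariates are known to be exactly standard normal and the context of the all-zero past uses at most one lag, the limit is again $d=o(n^2)$.

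## 1. Introduction

A variable length Markov chain predicts its next state from a portion of the past, called the context, whose length depends on the past itself. These chains and the Context algorithm go back to Rissanen (1983). Consistent estimation of the context tree was studied by Bühlmann and Wyner (1999) and Csiszár and Talata (2006), among others. In a separate line of work, Muenz and Rubinstein (1985) and Azzalini (1994) let the transitions of a binary chain depend on a single observation of a covariate vector through logistic regression.

Zambom, Kim and Garcia (2019) joined these ideas in the *beta-context model*, whose distinctive feature is that each context may use several past values of the covariates. Their Theorem 1 concerns recovery of the tree, the numbers of lags and the coefficients for a fixed number $d$ of covariates. Their algorithm examines a context of length $k$ only if it occurs at least $s(1+dk)$ times, where $s\ge1$. It therefore cannot split even the root once $d\ge n/2$. The tree, however, is a finite object, and one may hope to find it with far fewer observations than are needed to fit the regressions.

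Results for independent observations support this hope. With standardized normal covariates, of the order of $\sqrt d$ observations suffice to detect a regression signal and measure its strength (Ingster, Tsybakov and Verzelen (2010), Dicker (2014), Verzelen and Gassiat (2018)). The work closest to ours is Kong and Valiant (2018). They obtain this rate for linear regression with non-normal covariates of identity covariance, and for logistic regression with standard normal covariates. For linear regression with unknown covariance they prove upper and lower bounds of the form $d^{1-c}$, with $c$ depending on the accuracy. Chen, Liu and Mukherjee (2024) develop related moment methods for generalized linear models. Two features of the beta-context model lie outside this work. First, the link is nonlinear and the covariate law is unspecified. Second, a lagged covariate may already have influenced the states that form the context, so that different contexts see it under different distributions.

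We show that these features together remove almost all of the expected gain, even for i.i.d. covariates with identity covariance. Our main result is a pair of two-lag models, for each $\varepsilon>0$, whose trees cannot be distinguished when $d\ge n^{1+\varepsilon}$. Thus no procedure can replace the linear requirement of the beta-context algorithm by a smaller power of $d$ that works for all models. We complement the example with matching upper bounds. For the classes defined in Section 2.1, the results are as follows.

| Lags | Law of the i.i.d. covariates | Recovery is possible if and only if |
|---|---|---|
| at most one | unknown, sub-Gaussian | $d=o(n^2)$ |
| two or more allowed | unknown, sub-Gaussian | $d\le n^{1+o(1)}$ |
| any, but at most one after the all-zero past | standard normal | $d=o(n^2)$ |

Several of our tools are borrowed. Hiding a moment-matched distribution along a random direction is the device of Diakonikolas, Kane and Stewart (2017). The $n^2$ bounds use the second moment method and the quadratic statistics of the regression papers above. Our general estimator combines polynomial approximation, as in Kong and Valiant (2018), with unbiased gradients built from independent copies, as in Cesa-Bianchi, Shalev-Shwartz and Shamir (2011).

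Section 2 gives the notation, the example, and an algorithm that attains the resulting limit. Section 3 treats one lag and normal covariates. All proofs are in the Supplementary Material.

## 2. The Beta-Context Model with Many Covariates

Let $(Y_t)_{t\in\mathbb Z}$ take values in $\{0,1\}$, let $X_t\in\mathbb R^d$, and put $\sigma(z)=1/(1+e^{-z})$. We observe $(Y_t,X_t)$ for $t=1,\dots,n$. Contexts are written with the most recent state first, so that $u0$ and $u1$ are siblings with parent $u$. A context tree is a finite set $\tau$ of words such that every past begins with exactly one of them. Norms are Euclidean for vectors and operator norms for covariance matrices.

### 2.1 Classes of Models

**Definition 1.** A stationary process $(Y_t,X_t)$ is a *beta-context model* with tree $\tau$ if, whenever $Y_t,Y_{t-1},\dots$ begins with $u\in\tau$,
$$
P\big(Y_{t+1}=1\mid (Y_s)_{s\le t},(X_s)_{s\in\mathbb Z}\big)=\sigma\Big(\alpha^u+\sum_{j=1}^{h_u}\langle\beta^u_j,X_{t+1-j}\rangle\Big),\tag{2.1}
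$$
where $0\le h_u\le|u|$. We write $\theta^u=(\alpha^u,\beta_1^u,\dots,\beta^u_{h_u})$, padded with zeros when necessary. The *structure* of the model is $S=(\tau,(h_u)_{u\in\tau})$.

For a positive integer $B$, let $\mathcal M(B,d)$ be the class of models that satisfy the following conditions.

**C1:** The $X_t$ are i.i.d., with $Ee^{\langle a,X_t\rangle}\le e^{B\|a\|^2}$ and $E\langle a,X_t\rangle^2\ge\|a\|^2/B$ for all $a\in\mathbb R^d$. In particular $EX_t=0$.

**C2:** $|u|\le B$ and $\|\theta^u\|\le B$ for all $u\in\tau$.

**C3:** $\|\beta^u_{h_u}\|\ge1/B$ whenever $h_u\ge1$. Moreover, $\|\theta^{u0}-\theta^{u1}\|\ge1/B$ whenever $u0,u1\in\tau$ and $h_{u0},h_{u1}\le|u|$.

Condition C3 says, with a margin, that no last lag can be dropped and no siblings can be merged. Let $\mathcal M_h(B,d)$ be the subclass in which $h_u\le h$ for every $u$.

**Definition 2.** A family of classes $\mathcal F(B,d)$, increasing in $B$, is *recoverable* along $(d_n)$ if there are estimators $\hat S_n$, not depending on $B$, such that
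$$
\sup_{P\in\mathcal F(B,d_n)}P(\hat S_n\ne S)\to0\qquad\text{for every }B.
$$

The target $S$ is that of parts a) and b) of Theorem 1 of Zambom, Kim and Garcia (2019). Our lower bounds hold even if only $\tau$ is required.

### 2.2 Two Models That Cannot Be Distinguished

Let $v\in\mathbb R^d$ be a unit vector, $Z_t=\langle v,X_t\rangle$, and $\delta>0$. The following table gives the log-odds of $Y_{t+1}=1$ in two models.

| The past begins with | Model 1 | Model 2 |
|---|---|---|
| $00$ | $0$ | $0$ |
| $10$ | $0$ | $0$ |
| $11$ | $Z_t$ | $Z_t$ |
| $010$ | $2Z_{t-1}$ | $2Z_{t-1}$ |
| $011$ | $2Z_{t-1}$ | $\delta+2Z_{t-1}$ |

The trees are $\tau_1=\{00,01,10,11\}$ and $\tau_2=\{00,010,011,10,11\}$. In Model 1 the $X_t$ are i.i.d. $N(0,I_d)$. In Model 2 they are i.i.d. with density $1+g(\langle v,x\rangle)$ with respect to $N(0,I_d)$.

After $011$, the variable $Z_{t-1}$ has already driven one transition, whereas after $010$ it has not. This asymmetry allows a single perturbation $g$ to cancel the effect of $\delta$ in one sibling without showing in the other. Let $\varphi$ be the standard normal density and put
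$$
k_1^\delta(z)=1,\quad k_2^\delta(z)=\sigma(-z),\quad k_3^\delta(z)=\sigma(-2z),\quad k_4^\delta(z)=\sigma(-z)\sigma(-2z-\delta).
$$

**Lemma 1.** Let $K\ge2$ be an integer and $0<\kappa<1$. For every sufficiently small $\delta>0$ there is a function $g$ with $|g|\le\kappa$ such that
$$
\int z^jk_i^\delta(z)\,(1+g(z))\,\varphi(z)\,dz=\int z^jk_i^0(z)\,\varphi(z)\,dz,\qquad 0\le j\le K,\ 1\le i\le4.\tag{2.2}
$$

The next lemma turns equality of moments into closeness in total variation.

**Lemma 2.** For $t=1,\dots,n$, let $r_t,r_t':\mathbb R\to[0,L]$ be such that $r_t\varphi$ and $r_t'\varphi$ are probability densities with the same first $K$ moments. Let $v$ be uniform on the unit sphere. Let $R$ and $R'$ have densities $E_v\prod_t r_t(\langle v,x_t\rangle)$ and $E_v\prod_t r'_t(\langle v,x_t\rangle)$ with respect to $N(0,I_d)^{\otimes n}$. Then
$$
\mathrm{TV}(R,R')\le nL\Big[\big(4(1+\log L)\,n/d\big)^{(K+1)/4}+e^{-n}\Big].
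$$

Denote by $P_{i,v}$ the law of the sample under Model $i$, and by $\bar P_i$ its average over a uniform $v$.

**Theorem 1.** For every $\varepsilon>0$ and $0<\kappa<1$ there are $\delta\in(0,1)$, a function $g$ with $|g|\le\kappa$, and a constant $C$, none depending on $n$, $d$ or $v$, such that

a) both models belong to $\mathcal M_2(B,d)$ for $B\ge\max(3,1/\delta)$, both have covariates with identity covariance, and they give the same law to $(Y_t)$;

b) $\mathrm{TV}(\bar P_1,\bar P_2)\le C/n$ whenever $d\ge n^{1+\varepsilon}$;

c) whenever $d\ge n^{1+\varepsilon}$, every estimator $\hat\tau$ satisfies
$$
\sup_vP_{1,v}(\hat\tau\ne\tau_1)+\sup_vP_{2,v}(\hat\tau\ne\tau_2)\ge1-C/n.
$$

Every context in these models has a fixed positive probability, and the statistician may be told $\delta$ and $g$. Nevertheless, no estimator does asymptotically better than guessing.

### 2.3 An Algorithm for More Covariates than Observations

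The exponent in Theorem 1 cannot be lowered. To show this we construct coefficient estimates whose errors may have large norm but are small in every fixed direction. The inner product of two independent estimates is then accurate.

Suppose first that $B$ is known. Put
$$
w_t=(Y_t,\dots,Y_{t-B+1}),\qquad W_t=(1,X_t,\dots,X_{t-B+1})\in\mathbb R^p,\qquad p=1+Bd.
$$
For $w\in\{0,1\}^B$, let $\theta_w=(\alpha_w,\beta_{w,1},\dots,\beta_{w,B})$ be the padded coefficient vector of the context with which $w$ begins. The algorithm uses a step size $\gamma$, an integer $J\ge1$ and a polynomial $Q(z)=\sum_{j=0}^Da_jz^j$ with $D\ge1$. These are supplied by Lemma 3 below.

**Step 1.** Let $b=\lceil\log^2n\rceil$ and retain the triples $(w_t,Y_{t+1},W_t)$ for $t=b-1,2b-1,\dots$. Form ten disjoint groups of triples. Each group consists of $1+D+\dots+D^{J-1}$ batches of a common size $m$, taken as large as possible.

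**Step 2.** Within each group and for each $w$, compute $\hat\theta_w=\hat\theta_{w,J}$ recursively, starting from $\hat\theta_{w,0}=0$. Given $D$ copies $\hat\theta^{(1)}_{w,k},\dots,\hat\theta^{(D)}_{w,k}$ computed from disjoint batches, and one further batch $\mathcal B$, set
$$
\hat\theta_{w,k+1}=\hat\theta^{(1)}_{w,k}+\frac\gamma m\sum_{t\in\mathcal B}1\{w_t=w\}\Big(Y_{t+1}-\sum_{j=0}^Da_j\prod_{l=1}^j\langle\hat\theta^{(l)}_{w,k},W_t\rangle\Big)W_t.\tag{2.3}
$$

**Step 3.** Call the vectors $\theta_w-\theta_{w'}$ and $\beta_{w,j}$ *contrasts*. Arrange the groups in five pairs. Each pair yields two estimates $\hat\Delta$ and $\tilde\Delta$ of every contrast $\Delta$. *Mark* the contrast if $\langle\hat\Delta,\tilde\Delta\rangle>1/(4B^2)$.

**Step 4.** Call a word $u$ with $|u|\le B$ *terminal* if, for $w$ and $w'$ beginning with $u$, no $\theta_w-\theta_{w'}$ is marked and no $\beta_{w,j}$ with $j>|u|$ is marked. Let $\hat\tau$ consist of the terminal words that have no terminal proper prefix. Let $\hat h_u$ be the largest $j$ such that $\beta_{w,j}$ is marked for some $w$ beginning with $u$, or zero if there is none.

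The output is the structure found by at least three of the five pairs. If there is no such structure, the output is arbitrary.

### 2.4 Consistency of the Algorithm

**Lemma 3.** There are $\gamma$, $J$, $Q$ and $C$, depending only on $B$, with the following property. For any model in $\mathcal M(B,d)$, if Step 2 is applied to independent triples with the stationary law, then
$$
\|E\hat\theta_w-\theta_w\|\le\frac1{8B},\qquad\|\mathrm{Cov}(\hat\theta_w)\|\le\frac Cm\Big(1+\frac pm\Big)^C.
$$

**Theorem 2.**

a) For every $B$ there are $\varepsilon_B>0$ and $n_B$ such that, for $n\ge n_B$ and $d\le n^{1+\varepsilon_B}$, the algorithm has error probability at most $n^{-2}$ throughout $\mathcal M(B,d)$.

b) Each of the families $\mathcal M$ and $\mathcal M_h$, $h\ge2$, is recoverable along $(d_n)$ if and only if
$$
\limsup_{n\to\infty}\frac{\log d_n}{\log n}\le1.\tag{2.4}
$$

c) Under (2.4), the estimator can be chosen so that its maximal error probabilities over $\mathcal M(B,d_n)$ are summable for every $B$.

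Thus each fixed class allows a polynomial improvement over the beta-context algorithm, but Theorem 1 forces $\varepsilon_B\to0$ for every method.

## 3. One Lag and Normal Covariates

The example of Section 2.2 uses both a second lag and a departure from normality. Neither can be dispensed with. Let $\mathcal G(B,d)$ be the subclass of $\mathcal M(B,d)$ in which $X_t\sim N(0,I_d)$ and the context of the all-zero past has $h_u\le1$. The other contexts may use any number of lags allowed by Definition 1.

**Theorem 3.** Each of the families $\mathcal M_1$ and $\mathcal G$ is recoverable along $(d_n)$ if and only if $d_n=o(n^2)$.

Model 1 belongs to $\mathcal G$, and so would Model 2 if $g$ were zero. Hence an arbitrarily small relative uncertainty about the covariate density lowers the limit for $\mathcal G$ from $o(n^2)$ to $n^{1+o(1)}$. The restriction on the all-zero context is used only to identify the model from first moments of the covariates. We do not know whether it can be removed.

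## References

Azzalini, A. (1994). Logistic regression for autocorrelated data with application to repeated measures. *Biometrika* **81**, 767–775.

Bühlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. *Ann. Statist.* **27**, 480–513.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Online learning of noisy data. *IEEE Trans. Inform. Theory* **57**, 7907–7931.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Csiszár, I. and Talata, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* **52**, 1007–1016.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th IEEE FOCS*, 73–84.

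Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* **4**, 1476–1526.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* **3**, 1–105.

Muenz, L. R. and Rubinstein, L. V. (1985). Markov models for covariate dependence of binary sequences. *Biometrics* **41**, 91–101.

Rissanen, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* **29**, 656–664.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Zambom, A. Z., Kim, S. and Garcia, N. L. (2019). Variable length Markov chain with exogenous covariates. arXiv:1912.13063.

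---

# Supplementary Material

## S1. Preliminary Results

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line. By C1 and independence, for every unit vector $a\in\mathbb R^p$ and $s\ge0$,
$$
E\langle a,W_t\rangle^2\ge1/B,\qquad Ee^{s|\langle a,W_t\rangle|}\le2e^{s+Bs^2}.\tag{S1.1}
$$
Hence each moment of $\langle a,W_t\rangle$ is bounded independently of $d$. Minkowski's inequality then gives $E\|W_t\|^{2q}\le C_qp^q$ for $q\ge1$.

If $V,V'\in\mathbb R^p$ are independent with common mean $\mu$ and covariance $\Sigma$, then
$$
\mathrm{Var}\langle V,V'\rangle=2\mu^T\Sigma\mu+\mathrm{tr}\,\Sigma^2\le2\|\mu\|^2\|\Sigma\|+p\|\Sigma\|^2.\tag{S1.2}
$$

If $v,v'$ are independent and uniform on the unit sphere of $\mathbb R^d$, then $\rho=\langle v,v'\rangle$ is symmetric, with $E\rho^{2k}=(2k-1)!!/\{d(d+2)\cdots(d+2k-2)\}$. Comparison with normal moments gives, for $s\ge0$,
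$$
Ee^{s\rho}\le e^{s^2/(2d)},\qquad P(|\rho|>s)\le2e^{-ds^2/2}.\tag{S1.3}
$$

We also use Mehler's formula. If $f\in L^2(\varphi)$ has coefficients $f_k$ in the orthonormal Hermite basis, and $Z,Z'$ are jointly standard normal with correlation $\rho$, then $Ef(Z)f(Z')=\sum_kf_k^2\rho^k$.

We realize (2.1) by the recursion
$$
Y_{t+1}=1\{U_{t+1}\le\sigma(\langle\theta_{w_t},W_t\rangle)\},
$$
where the $U_t$ are i.i.d. uniform on $[0,1]$ and independent of the covariates. Put $\xi_t=(X_t,U_t)$. The chain *restarted at $s$* is obtained by running this recursion from $w_s=(0,\dots,0)$. It is a function of $(\xi_t)_{t>s-B}$.

**Lemma S1.** Under C1 and C2 the recursion has a unique stationary solution, in which $w_t$ is a function of $(U_r)_{r\le t}$ and $(X_r)_{r<t}$. With probability at least $1-Ce^{-cq}$, the chain restarted at $s$ has the same $w_t$ as the stationary chain for all $t\ge s+q$.

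*Proof.* Let $E_r$ be the event that $U_{t+1}\le\min_w\sigma(\langle\theta_w,W_t\rangle)$ for $r-B\le t<r$. It forces $w_r=(1,\dots,1)$ whatever the earlier states, and it depends only on $\xi_{r-2B+1},\dots,\xi_r$. Put
$$
V_r=\sum_{t=r-B}^{r-1}\sum_w|\langle\theta_w,W_t\rangle|,
$$
so that $EV_r\le C$. Since $\sigma(z)\ge e^{-|z|}/2$, Jensen's inequality gives $P(E_r)\ge2^{-B}Ee^{-V_r}\ge c$.

The events $E_{s+2Bi}$, $i\in\mathbb Z$, are independent. Almost surely they occur arbitrarily far in the past, which gives existence, uniqueness and the stated measurability. The restarted and stationary chains coincide from the first occurrence with $i\ge1$ onward. They therefore fail to coincide by time $s+q$ with probability at most $(1-c)^{\lfloor q/(2B)\rfloor}$. ∎

**Lemma S2.** There are $0<c_0<C_0$, depending only on $B$, such that for all $w$, all $\|\theta\|\le2B$ and all unit vectors $a$,
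$$
c_0\le E\big[1\{w_t=w\}\,\sigma'(\langle\theta,W_t\rangle)\,\langle a,W_t\rangle^2\big]\le C_0.
$$
In particular $P(w_t=w)\ge c_0$.

*Proof.* The upper bound follows from (S1.1). Given all the covariates, $w_t=w$ has probability at least $2^{-B}e^{-V_t}$. Also $\sigma'(z)\ge e^{-|z|}/4$. Put $V=V_t+|\langle\theta,W_t\rangle|$, so that $EV\le C$. By the Cauchy–Schwarz and Markov inequalities, for any $A>0$ the expectation is at least
$$
2^{-B-2}e^{-A}E\big[\langle a,W_t\rangle^21\{V\le A\}\big]\ge2^{-B-2}e^{-A}\big(B^{-1}-CA^{-1/2}\big).
$$
Take $A$ to be a large constant. The last assertion follows by taking $a=(1,0,\dots,0)$. ∎

**Lemma S3.** Suppose that no zero contrast is marked and every contrast of norm at least $1/B$ is marked. Then Step 4 returns $S$.

*Proof.* Every context is terminal, since the relevant contrasts vanish. Let $u$ be a proper prefix of a context. A longest context beginning with $u$ has its sibling in $\tau$. Write these two contexts as $u'0$ and $u'1$, where $u'$ begins with $u$.

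If one of them uses $|u'|+1$ lags, then C3 shows that a lag beyond $|u|$ is marked. Otherwise C3 shows that their difference is marked. In either case $u$ is not terminal, so $\hat\tau=\tau$. For a context $u$, lag $h_u$ is marked if $h_u\ge1$, and no larger lag is marked. Hence $\hat h_u=h_u$. ∎

## S2. Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1**

We first show that the $4(K+1)$ functions $z^jk_i^0(z)$ are linearly independent on $[-1,1]$. Suppose that $\sum_iq_i(z)k_i^0(z)=0$ there, for polynomials $q_i$. By analyticity the identity holds on $\mathbb R$. Since $k_i^0(z)\sim e^{-(i-1)z}$ as $z\to\infty$, we obtain successively $q_1=0$, $q_2=0$, $q_3=0$ and $q_4=0$.

We look for $g$ of the form
$$
g(z)=1\{|z|\le1\}\sum_{i,j}x_{ij}z^jk_i^\delta(z).
$$
Then (2.2) reads $\Gamma_\delta x=e_\delta$. Here $\Gamma_\delta$ is the Gram matrix of the functions $z^jk_i^\delta$ in $L^2([-1,1],\varphi)$, and $e_\delta$ has entries $\int_{\mathbb R}z^j(k_i^0-k_i^\delta)\varphi$. Both are continuous in $\delta$, the matrix $\Gamma_0$ is invertible, and $e_0=0$. The system is therefore solvable for small $\delta$, and $\sup|g|\to0$ as $\delta\to0$. ∎

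**Proof of Lemma 2**

Note that $L\ge1$. We replace $r_t$ by $r_t'$ for one $t$ at a time. At step $t$ the two densities differ by
$$
H=E_v\big[\Lambda(v)f(\langle v,x_t\rangle)\big],\qquad f=r_t-r_t',
$$
where $\Lambda(v)\in[0,L^n]$ is the product of the other $n-1$ factors. The function $\bar\Lambda=E_v\Lambda(v)$ depends on $(x_s)_{s\ne t}$ and has Gaussian integral one.

The function $f$ is orthogonal to all polynomials of degree at most $K$, and $|f|\le L$. Fix $(x_s)_{s\ne t}$ and integrate over $x_t\sim N(0,I_d)$. By Mehler's formula and (S1.3), for any $\rho_0>0$,
$$
E_{x_t}H^2\le L^2E_{v,v'}\big[\Lambda(v)\Lambda(v')|\langle v,v'\rangle|^{K+1}\big]\le L^2\big(\bar\Lambda^2\rho_0^{K+1}+2L^{2n}e^{-d\rho_0^2/2}\big).
$$
Choose $\rho_0^2=4(1+\log L)n/d$, so that $L^{2n}e^{-d\rho_0^2/2}=e^{-2n}$. Then
$$
E_{x_t}|H|\le L\big(\bar\Lambda\rho_0^{(K+1)/2}+\sqrt2\,e^{-n}\big).
$$
Integrate over the remaining variables, sum over $t$, and divide by two. ∎

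**Proof of Theorem 1**

Choose $K\ge2$ with $(K+1)\varepsilon\ge8$, and take $\delta<1$ and $g$ from Lemma 1.

a) The case $i=1$ of (2.2) shows that $(1+g)\varphi$ is a density with mean zero and variance one. In Model 2 this is the density of $Z_t$, and the component of $X_t$ orthogonal to $v$ is standard normal and independent of $Z_t$. Hence $\mathrm{Cov}(X_t)=I_d$. Moreover, since $e^{sz}-1-sz\ge0$ and $g\le1$,
$$
Ee^{sZ_t}=e^{s^2/2}+\int(e^{sz}-1-sz)g(z)\varphi(z)\,dz\le2e^{s^2/2}-1\le e^{s^2}.
$$
This proves C1. Conditions C2 and C3 can be read from the table in Section 2.2.

Restart both chains at time $-T$, and fix a path $y=(y_{-T+1},\dots,y_n)$. Each transition probability involves at most one of the variables $Z_s$. Consequently, in Model 2,
$$
P(y\mid\text{covariates})=2^{-N(y)}\prod_{s=-T+1}^nk^\delta_{y,s}(Z_s),\tag{S2.1}
$$
where $N(y)$ counts the transitions out of the contexts $00$ and $10$, and $k^\delta_{y,s}$ collects the factors that involve $Z_s$. The same formula holds in Model 1 with $\delta=0$.

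The variable $Z_s$ enters the transition to $y_{s+1}$ when $y_sy_{s-1}=11$. It enters the transition to $y_{s+2}$ when $y_{s+1}y_s=01$. Allowing for truncation at time $n$, the function $k^\delta_{y,s}$ is therefore one of
$$
1,\qquad\sigma(\pm z),\qquad\sigma(\pm2z),\qquad\sigma(-z)\,\sigma(\pm(2z+\delta)).
$$
Since $\sigma(z)=1-\sigma(-z)$, each of these is a linear combination of $k_1^\delta,\dots,k_4^\delta$ with coefficients not depending on $\delta$. Thus (2.2) also holds for $k_{y,s}^\delta$ and $k_{y,s}^0$.

Taking $j=0$ and integrating (S2.1), we find that $y$ has the same probability in the two models, and that this probability does not depend on $v$. Letting $T\to\infty$ and applying Lemma S1 completes the proof of a).

b) We continue with the restarted chains and draw $v$ uniformly. Given $y$, the direction $v$ is still uniform. By (S2.1), given $y$ and $v$, the vectors $X_1,\dots,X_n$ are independent. Their densities with respect to $N(0,I_d)$ are $r_s(\langle v,x\rangle)$ in Model 1 and $r'_s(\langle v,x\rangle)$ in Model 2, where
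$$
r_s=\frac{k^0_{y,s}}{\int k^0_{y,s}\varphi},\qquad r_s'=\frac{(1+g)\,k^\delta_{y,s}}{\int k^0_{y,s}\varphi}.
$$
The denominator takes finitely many positive values, so these functions are bounded by an absolute constant $L$. By (2.2), $r_s\varphi$ and $r_s'\varphi$ have the same first $K$ moments.

For $d\ge n^{1+\varepsilon}$, Lemma 2 bounds the conditional total variation distance by $C_Kn(n^{-2}+e^{-n})$, uniformly in $y$ and $T$. We average over the common law of $y$ and discard the states before time one. Finally we let $T\to\infty$, using Lemma S1, whose bound is uniform in $v$.

c) Since $\tau_1\ne\tau_2$, we have $\bar P_1(\hat\tau\ne\tau_1)+\bar P_2(\hat\tau\ne\tau_2)\ge1-\mathrm{TV}(\bar P_1,\bar P_2)$. A supremum over $v$ is at least the average over $v$. ∎

## S3. Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3**

Fix $w$ and write $\hat\theta_k=\hat\theta_{w,k}$. Let $(I,Y,W)$ have the law of $(1\{w_t=w\},Y_{t+1},W_t)$.

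*The mean.* Let $F(\theta)=E[I(Y-\sigma(\langle\theta,W\rangle))W]$, so that $F(\theta_w)=0$. By Lemma S2, the symmetric matrix $-F'(\theta)$ has eigenvalues in $[c_0,C_0]$ on the ball $\|\theta-\theta_w\|\le B$. This ball contains the origin. With $\gamma=1/C_0$, we have on the ball
$$
\|\theta+\gamma F(\theta)-\theta_w\|\le(1-\gamma c_0)\|\theta-\theta_w\|.
$$

We use Bernstein's weighted approximation theorem (see Lubinsky (2007), Section 1). It states that if $f$ is continuous on $\mathbb R$ and $f(z)e^{-|z|}\to0$ as $|z|\to\infty$, then for every $\zeta>0$ there is a polynomial $Q$ with $|f(z)-Q(z)|\le\zeta e^{|z|}$ for all $z$. Apply it to $f=\sigma$. By (S1.1), replacing $\sigma$ by $Q$ changes $F$ on the ball by a vector of norm at most
$$
\zeta\sup_{\|a\|=1}E\big[e^{|\langle\theta,W\rangle|}|\langle a,W\rangle|\big]\le C_1\zeta.
$$
Choose $\zeta=c_0/(16BC_1)$.

The copies in (2.3) are independent of each other and of the new batch. Hence the means $\bar\theta_k=E\hat\theta_k$ satisfy
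$$
\bar\theta_{k+1}=\bar\theta_k+\gamma E\big[I(Y-Q(\langle\bar\theta_k,W\rangle))W\big].
$$
As long as $\bar\theta_k$ lies in the ball, it follows that
$$
\|\bar\theta_{k+1}-\theta_w\|\le(1-\gamma c_0)\|\bar\theta_k-\theta_w\|+\frac{\gamma c_0}{16B}.
$$
By induction all the $\bar\theta_k$ lie in the ball, and $\|\bar\theta_k-\theta_w\|\le(1-\gamma c_0)^kB+1/(16B)$. Choose $J$ so that this is at most $1/(8B)$ for $k=J$.

*The covariance.* Let $\Sigma_k=\mathrm{Cov}(\hat\theta_k)$ and $\lambda_k=\|\Sigma_k\|$, and fix a unit vector $a$. We decompose the variance of $\langle a,\hat\theta_{k+1}\rangle$ by conditioning on the $D$ copies.

Given the copies, the summands in (2.3) are i.i.d. Also, for fixed $x$, we have $E\langle\hat\theta_k,x\rangle^2\le\langle\bar\theta_k,x\rangle^2+\lambda_k\|x\|^2$. The expected conditional variance is therefore at most
$$
\frac CmE\Big[\langle a,W\rangle^2\big(1+\langle\bar\theta_k,W\rangle^2+\lambda_k\|W\|^2\big)^D\Big]\le\frac Cm(1+p\lambda_k)^D.\tag{S3.1}
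$$

Next write $\hat\theta_k^{(l)}=\bar\theta_k+e_l$ and expand the products. The conditional mean is the sum of a constant, the term $\langle a,e_1\rangle$, and a bounded number of terms
$$
-\gamma a_j\langle M,e_{l_1}\otimes\dots\otimes e_{l_s}\rangle,\qquad M=E[G\,W^{\otimes s}],\quad G=I\langle a,W\rangle\langle\bar\theta_k,W\rangle^{j-s}.
$$
Here $1\le s\le j\le D$, the indices $l_1,\dots,l_s$ are distinct, and $M$ is regarded as a vector in $\mathbb R^{p^s}$. By independence, the displayed inner product has second moment $\langle M,\Sigma_k^{\otimes s}M\rangle\le\lambda_k^s\|M\|^2$.

For any square integrable random variable $G'$, the Cauchy–Schwarz inequality and (S1.1) give $\|E[G'W]\|^2\le C\,EG'^2$. Apply this with $G'$ equal to $G$ times a product of $s-1$ coordinates of $W$, and sum over these coordinates. We obtain
$$
\|M\|^2\le C\,E\big[G^2\|W\|^{2(s-1)}\big]\le Cp^{s-1}.
$$
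The variance of the conditional mean is thus at most $C\lambda_k(1+p\lambda_k)^D$. Together with (S3.1), this gives
$$
\lambda_{k+1}\le C(\lambda_k+1/m)(1+p\lambda_k)^D,\qquad\lambda_0=0.
$$
If $\lambda_k\le(C/m)(1+p/m)^q$, then $\lambda_{k+1}$ satisfies a bound of the same form with exponent $q+D(q+1)$. Since $J$ and $D$ depend only on $B$, the lemma follows. ∎

**Proof of Theorem 2**

a) Take $n$ large. Replace the $i$th retained triple by its version for the chain restarted at $(i-1)b+B$. This version depends only on $\xi_{(i-1)b+1},\dots,\xi_{ib}$, so the new triples are independent. By Lemma S1, each differs from the original with probability at most $Ce^{-cb}$. In particular, its law is within this distance of the stationary law. The original triples are therefore within total variation distance $Cne^{-cb}\le n^{-3}$ of independent stationary triples, and we may work with the latter.

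For a contrast $\Delta$, Lemma 3 gives $\|E\hat\Delta-\Delta\|\le1/(4B)$. Hence $E\langle\hat\Delta,\tilde\Delta\rangle=\|E\hat\Delta\|^2$ is at most $1/(16B^2)$ if $\Delta=0$, and at least $9/(16B^2)$ if $\|\Delta\|\ge1/B$. The covariance of $\hat\Delta$ has norm at most four times the bound in Lemma 3. By (S1.2), Chebyshev's inequality and Lemma S3, a given pair of groups returns a wrong structure with probability at most
$$
\frac Cm\Big(1+\frac pm\Big)^{C}.
$$

We have $m\ge cn/\log^2n$. If $d\le n^{1+\varepsilon_B}$, then $1+p/m\le Cn^{\varepsilon_B}\log^2n$. For sufficiently small $\varepsilon_B$ and large $n$, the last display is thus at most $n^{-3/4}$. The five pairs are independent, so the error probability of the algorithm on the original sample is at most $10n^{-9/4}+n^{-3}$. This is at most $n^{-2}$ for large $n$.

b) and c) Suppose that (2.4) holds. Choose strictly increasing integers $N_B\ge n_B$ such that $d_n\le n^{1+\varepsilon_B}$ for all $n\ge N_B$. For $N_B\le n<N_{B+1}$, run the algorithm with parameter $B$. Since the classes increase with $B$, this estimator has error probability at most $n^{-2}$ on $\mathcal M(B,d_n)$ for all $n\ge N_B$.

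If (2.4) fails, then $d_n\ge n^{1+\varepsilon}$ infinitely often for some $\varepsilon>0$. By Theorem 1, $\mathcal M_2$ is not recoverable, and neither is any larger family. ∎

## S4. Proof of Theorem 3

*Necessity.* Let the covariates be standard normal. Under $P_0$, let the $Y_t$ be fair coin tosses independent of the covariates, so that the tree consists of the root alone. Under $P_v$, let the tree be $\{0,1\}$, with log-odds $\langle v,X_t\rangle$ after $0$ and $-\langle v,X_t\rangle$ after $1$, where $\|v\|=1$. All these models lie in $\mathcal M_1(1,d)\cap\mathcal G(1,d)$.

Under $P_v$, the state $Y_1$ is fair and independent of $X_1,\dots,X_n$. Therefore
$$
\frac{dP_v}{dP_0}=\prod_{t=1}^{n-1}\big(1+s_t\psi(\langle v,X_t\rangle)\big),\qquad\psi=2\sigma-1,
$$
where the signs $s_t$ are determined by the states. The function $\psi$ is odd and bounded by one. By Mehler's formula, $A(\rho)=E\psi(Z)\psi(Z')$ is odd in the correlation $\rho$ and satisfies $|A(\rho)|\le|\rho|$.

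Let $\bar P$ be the average of $P_v$ over a uniform $v$, and put $\rho=\langle v,v'\rangle$. By symmetry and (S1.3),
$$
E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=E(1+A(\rho))^{n-1}\le E\cosh\big((n-1)A(\rho)\big)\le E\cosh(n\rho)\le e^{n^2/(2d)}.
$$
Thus $\bar P(\hat\tau=\{0,1\})\le e^{n^2/(4d)}P_0(\hat\tau=\{0,1\})^{1/2}$. If $n^2/d_n$ is bounded along a subsequence, no estimator is consistent under both $P_0$ and $\bar P$.

*Estimation of first moments.* By the diagonal argument used for Theorem 2, it is enough to prove sufficiency for known $B$. Let $\ell=3B+1$. For $y\in\{0,1\}^\ell$ and $1\le s\le\ell$, put
$$
A_y=\{Y_1=y_1,\dots,Y_\ell=y_\ell\},\qquad\mu_{y,s}=E[X_s1_{A_y}].
$$
Let $\Psi$ list all the numbers $P(A_y)$ and $\langle\mu_{y,s},\mu_{y',s'}\rangle$. Its length and its entries are bounded in terms of $B$.

For a unit vector $a$, let $H_t$ be the shift by $t$ of $\langle a,X_s\rangle1_{A_y}$. For $t>\ell+B$, its version $\tilde H_t$ for the chain restarted at $\ell+B$ is independent of $H_0$. Lemma S1 and the bounded fourth moments give
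$$
|\mathrm{Cov}(H_0,H_t)|\le C\big(E(H_t-\tilde H_t)^2\big)^{1/2}\le Ce^{-ct}.
$$
Hence the time averages that estimate $\mu_{y,s}$ from the first and the last third of the sample are unbiased, with covariance norm at most $C/n$. The same argument applies to the frequencies that estimate $P(A_y)$.

By restarting the chain in the middle third, we see that the two outer thirds are within total variation distance $Ce^{-cn}$ of independent stationary samples. Estimate each $\|\mu_{y,s}\pm\mu_{y',s'}\|^2$ by the inner product of the corresponding averages from these two thirds. By (S1.2) and polarization, we obtain an estimate $\hat\Psi$ such that, for every $\eta>0$ and throughout $\mathcal M(B,d)$,
$$
P(\|\hat\Psi-\Psi\|>\eta)\le C\eta^{-2}\Big(\frac1n+\frac d{n^2}\Big)+Ce^{-cn}.\tag{S4.1}
$$
It remains to show, for each of the two classes, that $S$ can be determined from $\Psi$ known to an accuracy that depends only on $B$.

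*The class $\mathcal M_1$.* Regard $\theta_w$ as $(\alpha_w,\beta_{w,1})$. Let $V=(1,X_t)$ and $\nu(\theta)=E[\sigma(\langle\theta,V\rangle)V]$. Since $X_t$ is independent of $w_t$, we have $E[Y_{t+1}V\mid w_t=w]=\nu(\theta_w)$. By Lemma S2, for $\|\theta\|,\|\theta'\|\le B$,
$$
\langle\nu(\theta)-\nu(\theta'),\theta-\theta'\rangle\ge c_0\|\theta-\theta'\|^2.
$$
Take $\theta=\theta_w$, first with $\theta'=\theta_{w'}$ and then with $\theta'=(\alpha_w,0)$. Using $EX_t=0$, we get
$$
\|\nu(\theta_w)-\nu(\theta_{w'})\|^2\ge c_0^2\|\theta_w-\theta_{w'}\|^2,\qquad\|E[Y_{t+1}X_t\mid w_t=w]\|^2\ge c_0^2\|\beta_{w,1}\|^2.
$$
Each left side vanishes when the corresponding contrast does. Each is also a fixed rational function of $\Psi$, whose denominators are products of the probabilities $P(w_t=w)\ge c_0$.

Evaluate these functions at $\hat\Psi$, and mark a contrast when the value exceeds $c_0^2/(2B^2)$. Leave all lags $j\ge2$ unmarked. When $\|\hat\Psi-\Psi\|$ is below a constant depending only on $B$, Lemma S3 shows that Step 4 returns $S$. By (S4.1), the probability of this tends to one uniformly if $d_n=o(n^2)$.

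*The class $\mathcal G$.* The vectors $\beta_j^u$ span a space of dimension at most $d_0=B2^B$. The components of the covariates orthogonal to this space are independent of $(Y_t)$. By rotating, and adding or deleting irrelevant coordinates, we see that every pair $(S,\Psi)$ attained in $\mathcal G(B,d)$ is attained in $\mathcal G(B,d_0)$.

There are finitely many structures. For each of them, C2 and C3 define a compact set of coefficients in dimension $d_0$. On this set $\Psi$ is continuous, because by Lemma S1 it is the uniform limit of its continuous analogues for chains restarted at $-T$. Hence the values of $\Psi$ for each structure form a compact set. We show that these sets are disjoint. They are then at positive distance from each other, and by (S4.1) it suffices to choose the structure whose set is nearest to $\hat\Psi$.

Suppose that two models in $\mathcal G(B,d_0)$ have the same $\Psi$. Their families $(\mu_{y,s})$ have the same Gram matrix. After an orthogonal transformation of the second model, we may therefore assume that these families are equal.

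Fix $w\in\{0,1\}^B$ and consider the path with $y_1=\dots=y_{2B}=0$ and $(y_{3B},\dots,y_{2B+1})=w$. For $B\le t\le3B$, let $\vartheta_t$ and $\vartheta'_t$ be the coefficient vectors that the two models use at time $t$ along this path. The log-odds $\langle\vartheta_t,W_t\rangle$ and $\langle\vartheta_t',W_t\rangle$ involve only $X_B,\dots,X_t$. For $t\le2B$ this holds because the all-zero context uses at most one lag. For $t>2B$ it holds because $t-B+1>B$.

The event $Y_1=\dots=Y_B=0$ is independent of $(X_s)_{s\ge B}$ and has the same probability $\pi>0$ in both models. Thus, in the first model,
$$
F_t:=P\big(Y_1=y_1,\dots,Y_t=y_t\mid(X_s)_{s\ge B}\big)=\pi\prod_{s=B}^{t-1}\sigma\big((2y_{s+1}-1)\langle\vartheta_s,W_s\rangle\big)>0.
$$
The same formula holds in the second model with $\vartheta'_s$ in place of $\vartheta_s$.

We prove that $\vartheta_t=\vartheta_t'$ by induction on $t$. Suppose that equality holds for $B\le s<t$, so that $F_t$ is the same function in both models. The variable $\langle\vartheta_t-\vartheta_t',W_t\rangle$ is affine in $X_B,\dots,X_t$. Its expectation on the event $\{Y_1=y_1,\dots,Y_t=y_t,Y_{t+1}=1\}$ is therefore determined by the probabilities and first moments that the two models share. Subtracting the two expressions for this expectation gives
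$$
E\Big[F_t\,\langle\vartheta_t-\vartheta_t',W_t\rangle\,\big\{\sigma(\langle\vartheta_t,W_t\rangle)-\sigma(\langle\vartheta_t',W_t\rangle)\big\}\Big]=0.
$$
Since $\sigma$ is strictly increasing and $F_t>0$, it follows that $\langle\vartheta_t-\vartheta_t',W_t\rangle=0$ almost surely. By (S1.1), $\vartheta_t=\vartheta_t'$.

Taking $t=3B$, we conclude that the two models have the same $\theta_w$ for every $w$. By Lemma S3 they have the same structure. ∎
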